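# Gaussian or Granular? Sharp Limits of the Camouflage Effect in Insider Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kyle-type model with legal risk of Ma, Xia, and Zhang (2025) after replacing its Gaussian liquidity flow by the sum it approximates, that of $N$ i.i.d. orders with mean zero and finite positive variance. Penalties are civil, the hazard rate is convex and twice continuously differentiable away from zero, and the stealth index $\gamma$ lies in $(0,1/2)$. For every order distribution, any equilibria that exist converge to the known stealth limit. The scaled insider order converges at rate $N^{-\min\{\gamma,1-2\gamma\}}$ in pure strategies and $N^{-\min\{\gamma,(1-2\gamma)/4\}}$ in mixed strategies. With no refinement of off-path prices, both exponents are best possible over order distributions. In particular, for $\gamma<1/3$ the Gaussian rate $N^{-(1-2\gamma)}$ fails whenever the crowd trades in round lots, whichever equilibria are selected. For finitely supported orders, pure equilibria exist for all large $N$ if and only if the order distribution is lattice.

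## 1 Introduction

This paper determines how much of the theory of camouflage in insider trading survives when the crowd's orders are added up exactly. We fix the distribution of an individual liquidity order, let the market maker apply Bayes' rule to the true order flow, and send the population size $N$ to infinity. The limiting equilibrium does not depend on the order distribution. The speed of convergence and the existence of pure equilibria both do.

In Kyle (1985), an informed trader hides behind normally distributed liquidity demand. Carré, Collin-Dufresne, and Gabriel (2022) studied legal penalties in a one-period model of this kind. Ma, Xia, and Zhang (2025), henceforth MXZ, introduced the population size and a stealth index $\gamma$, such that the insider trades on the scale $N^\gamma$. Under civil penalties, their Theorem 4.1 gives a pure equilibrium for every $N$. For $\gamma<1/2$, it shows that scaled orders converge at rate $N^{-(1-2\gamma)}$ and that the price approaches its prior mean at rate $N^{-(1/2-\gamma)}$. Qiao and Xia (2026) extended the framework to continuous time.

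Both papers take the liquidity flow to be Gaussian on the strength of the central limit theorem. That theorem says nothing about the fine structure of the flow, which a Bayesian market maker can use. If the crowd trades multiples of 100 shares, two insider orders that differ by 19,638 shares are told apart with certainty, however large the crowd. Hence the question: *Which conclusions about camouflage follow from the size of the crowd, and which from its normality?*

Non-Gaussian liquidity demand has been studied for fixed markets. Kühn and Lorenz (2023) proved existence in mixed strategies for finite Kyle games and for a one-period game with a continuum of actions, and gave a finite example without a pure equilibrium. Çetin, Lin, and Livieri (2026) treated Student-$t$ demand in a limit order book. Neither has legal risk or a growing liquidity crowd. The idea that informed traders hide in the order sizes of uninformed traders is familiar from Easley and O'Hara (1987).

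Our probabilistic tools are known. The shifts that a random walk eventually hides were characterized by Murphy (2017), building on couplings in the tradition of Mineka (1973). We use a Hellinger version of that estimate. Smoothing a discrete sum by a small independent noise is a classical device; see Bobkov and Marsiglietti (2019).

Under civil penalties, a smooth convex hazard rate, and $0<\gamma<1/2$ (Assumption 2.1), the contributions are as follows:

- We bound the distance of every equilibrium from the limit, assuming of the liquidity orders only mean zero and finite positive variance (Theorem 3.1).
- We show that the resulting exponents for the insider's order are optimal, using Gaussian, lattice, and singular crowds (Theorem 3.2). The singular example relies on a choice of off-path prices.
- We identify the finitely supported crowds that admit pure equilibria for all large $N$ (Theorem 4.1). Three order sizes suffice to destroy existence.

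Section 5 relates the results to the calibration of MXZ. The proofs are in Appendices A, B, and C.

## 2 A Kyle model with an exact crowd

The asset value $V$ equals $1$ with probability $p\in(0,1)$ and $0$ otherwise. Write
$$p_v=\mathbb P\{V=v\},\qquad w_v=|v-p|,\qquad \mathbb R_0=(-\infty,0),\qquad \mathbb R_1=(0,\infty).$$

A **crowd law** is a distribution $\mu$ with mean zero and variance $\sigma^2\in(0,\infty)$. It is **lattice with span** $h$ if it is carried by some $a_0+h\mathbb Z$ and $h>0$ is maximal with this property. The liquidity traders submit i.i.d. orders $\xi_1,\dots,\xi_N$ with law $\mu$ and total $S_N$.

The insider observes $V$, which we call his type, and submits an order $Z$, with $(V,Z)$ independent of the crowd. The market maker observes $Y=S_N+Z$ and charges $P(Y)$, where $P:\mathbb R\to[0,1]$ is Borel. Gaussian $\mu$ gives the model of MXZ.

### 2.1 Prosecution and penalties

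Put $L=N^\gamma$. An order $z$ is prosecuted with probability $1-e^{-\lambda(z/L)}$, in which case the insider pays $\chi$ times the positive part of his profit. MXZ call this exponent $\beta$ and show that it equals the stealth index when it is below $1/2$. The following is assumed throughout.

**Assumption 2.1.** *We have $0<\gamma<1/2$ and $\chi\ge1$. The hazard rate $\lambda$ is continuous with $\lambda(0)=0$. On each $\mathbb R_v$ it is convex and twice continuously differentiable, with $x\lambda'(x)>0$.*

The letters $c,K$ denote positive constants that may change from line to line. They may depend on the model, including $\mu$, but not on $N$ or on the equilibrium.

Define the expected price and the expected margin by
$$\Phi(z)=\mathbb E P(S_N+z),\qquad Q_v(z)=|v-\Phi(z)|.$$
An order outside $\mathbb R_v$ earns type $v$ at most zero. An order $z\in\mathbb R_v$ earns
$$L\,g(z/L)\,Q_v(z),\qquad g(x)=|x|\big(\chi e^{-\lambda(x)}-\chi+1\big).$$

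The set $J_v=\{x\in\mathbb R_v:g(x)>0\}$ is an open interval, and $g$ tends to zero at both of its ends. Since $t\mapsto\log(\chi e^{-t}-\chi+1)$ is concave and decreasing, $(\log g)''(x)\le-x^{-2}$ on $J_v$. Thus $g$ has a unique maximizer $x_v$ on $\mathbb R_v$. Set
$$u(x)=\frac{g(x)^+}{g(x_v)}\ \ (x\in\mathbb R_v),\qquad u(0)=0,\qquad \ell=-\log u,\qquad \kappa_v=\ell''(x_v)>0,\qquad \zeta=x_1-x_0 .$$
Taylor's formula, convexity of $\ell$, and $e^\ell-1\ge\ell+\ell^2/2$ give
$$u(x)\mathbf 1_{\mathbb R_v}(x)\ge1-K(x-x_v)^2\ \ (x\in\mathbb R),\qquad \frac1{u(x)}-1\ge c(x-x_v)^2\ \ (x\in J_v).\tag{2.1}$$
In units of $Lg(x_v)$, the value of type $v$ is
$$U_v=\sup_{z\in\mathbb R_v}u(z/L)Q_v(z).$$

### 2.2 Equilibrium definition

**Definition 2.1.** *A pair $(Z,P)$ is an equilibrium if:*

*(i) given $V=v$, the order $Z$ almost surely maximizes the expected net profit of type $v$ over $\mathbb R$;*

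*(ii) $P(Y)=\mathbb E[V\mid Y]$ almost surely.*

*It is pure if $Z=z_V$ for constants $z_0,z_1$.*

No refinement is imposed on prices off the equilibrium path. Define the **order error**, the **price error**, and the normalized price variance by
$$e_Z=\big(\mathbb E|Z/L-x_V|^2\big)^{1/2},\qquad e_P=\big(\mathbb E|P(Y)-p|^2\big)^{1/2},\qquad I=\frac{e_P^2}{p(1-p)}.$$
Let $\mathbb P_v,\mathbb E_v$ denote conditioning on $V=v$. Condition (ii) alone implies
$$\mathbb E_vQ_v(Z)=\frac{\mathbb E[P(Y)(1-P(Y))]}{p_v}=w_v(1-I),\tag{2.2}$$
and, for every Borel set $A$,
$$\big|\mathbb P_1\{Y\in A\}-\mathbb P_0\{Y\in A\}\big|=\frac{|\mathbb E[(P(Y)-p)\mathbf 1_A(Y)]|}{p(1-p)}\le\frac{e_P}{p(1-p)}.\tag{2.3}$$

## 3 Limiting equilibrium and sharp convergence rates

The limiting equilibrium of MXZ consists of the scaled orders $(x_0,x_1)$ and the constant price $p$. Our first result shows that no crowd law produces a different limit.

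**Theorem 3.1.** *Let Assumption 2.1 hold and fix a crowd law. For all large $N$:*

*(i) Every equilibrium satisfies*
$$e_Z+e_P\le KN^{-\min\{\gamma,\,(1-2\gamma)/4\}}.$$

*(ii) Every pure equilibrium satisfies*
$$e_Z\le KN^{-\min\{\gamma,\,1-2\gamma\}}.$$

With Gaussian noise, any two orders of size $o(\sqrt N)$ are hard to distinguish. With a general crowd, the limiting orders themselves may reveal $V$ completely. Camouflage then comes from the insider's incentives: against any price function, the two types together can secure almost the values they would have at a constant price, and rational pricing allows this only if the price is almost constant.

The main result is that both exponents are exact.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(i) If $\mu$ is Gaussian, then for all large $N$ pure equilibria exist, and each satisfies $e_Z\ge cN^{-(1-2\gamma)}$.*

*(ii) If $\mu$ is a lattice crowd law with span $h$, then for all large $N$ a pure equilibrium exists, and every equilibrium, pure or mixed, satisfies*
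$$e_Z\ge cN^{-\gamma}\operatorname{dist}(N^\gamma\zeta,h\mathbb Z).$$
*In particular, $e_Z\ge cN^{-\gamma}$ on a set of $N$ of natural density $1/2$.*

*(iii) There is an atomless crowd law, depending on $p,\lambda,\chi,\gamma$ but not on $N$, such that for all large $N$ some mixed equilibrium satisfies*
$$\min\{e_Z,e_P\}\ge cN^{-(1-2\gamma)/4}.$$

The worst cases for the order error are therefore as follows.

| Equilibria | Range of $\gamma$ | Exact exponent | Attained by |
|---|---|---|---|
| Pure | $(0,1/3]$ | $\gamma$ | every lattice crowd |
| Pure | $[1/3,1/2)$ | $1-2\gamma$ | the Gaussian crowd |
| All | $(0,1/6]$ | $\gamma$ | every lattice crowd |
| All | $[1/6,1/2)$ | $(1-2\gamma)/4$ | the crowd in (iii) |

Assertion (i) is a short calculation, and its existence part is due to MXZ. In (ii), the two types must trade in essentially the same residue classes modulo $h$, so they cannot both place their preferred orders. Most of the work there lies in proving existence when all real orders are allowed.

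In (iii), the order sizes are linearly independent over $\mathbb Q$, so the total flow determines the individual orders. The insider poses as one more block trader, and only about $N^{1/2-\gamma}$ members of the crowd give him cover. The order error is then the fourth root of the MXZ bound, and the price error is the square root of theirs.

## 4 Finitely many order sizes: Existence of pure equilibria

The existence theorem of MXZ also depends on the fine structure of the crowd.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\mu$ be a finitely supported crowd law.*

*(i) Pure equilibria exist for all large $N$ if and only if $\mu$ is lattice.*

*(ii) If pure equilibria exist for infinitely many $N$, then for some $h>0$,*
$$\mathbb E[\xi_1\mid \xi_1\bmod h]=0.\tag{4.1}$$

With incommensurable order sizes, the market maker reads several integer statistics from the single number $Y$. A bounded change in the insider's order can move these statistics by an amount of order $N$. Unless (4.1) holds, such a change biases the price in favor of one type. With probability tending to one, the deviation produces order flows that lie on the equilibrium path, so no choice of off-path prices deters it.

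**Example 4.1.** Let $\xi_1$ be uniform on $\{1,\sqrt2,-1-\sqrt2\}$. The differences $\sqrt2-1$ and $2+\sqrt2$ are incommensurable. Hence, for every $h>0$, some atom is alone in its residue class. That atom is nonzero, so (4.1) fails, and there is no pure equilibrium for any large $N$. If $\sqrt2$ is replaced by any positive rational number, pure equilibria exist for all large $N$.

## 5 Empirical perspectives

The estimates of $\gamma$ in MXZ (Tables 2 and 5) lie between $0.13$ and $0.30$. All are in the range where lot size determines the convergence rate of pure equilibria.

Their Table 3 reports limiting orders $\pm9819$ and Gaussian equilibrium orders $\pm9813$. If the crowd trades in lots of 100, a pure equilibrium with positive profit must have $z_1-z_0\in100\mathbb Z$. One of its orders is then at least 19 shares from its limit, against 6 in the Gaussian model. Both discrepancies are small relative to the order.

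The calibration also gives a reason to keep the exact sum. It uses $N=61{,}729$, $\sigma=1000$, and $\mathbb E|\xi_1|=1.68625$. Any crowd with these parameters has $\mathbb E|S_N|\le N\mathbb E|\xi_1|\approx104{,}000$, whereas the Gaussian flow has mean absolute value $\sigma\sqrt{2N/\pi}\approx198{,}000$. Our constants depend on $\mu$, so we claim no numerical error bound at this population size.

## 6 Conclusions

Under Assumption 2.1, the stealth limit requires only a large crowd with finite variance. The Gaussian convergence rates and the existence of pure equilibria require more. Theorems 3.1 and 3.2 give the exact distribution-free exponents for the insider's order, and Theorem 4.1 decides eventual existence of pure equilibria for finitely supported crowds.

We have not proved that mixed equilibria exist for every crowd law, nor examined whether the equilibria constructed here survive refinements. For the price error alone, the exponent in Theorem 3.1(i) is shown to be optimal only when $\gamma\ge1/6$. Criminal penalties are not treated.

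## Appendix A. Proof of Theorem 3.1

**Lemma A.1.** *For every Borel price function and $N\ge2$,*
$$U_0+U_1\ge1-K\big(L^{-2}+L/\sqrt N\big).$$

**Proof.** Let $\varphi$ be the characteristic function of $\mu$. We have $|\varphi'(t)|\le\sigma^2|t|$, and $|\varphi(t)|\le e^{-\sigma^2t^2/4}$ on some interval $[-t_0,t_0]$. Let $T$ be independent of $S_N$, with a Schwartz density whose characteristic function $\psi$ is supported in that interval. Such a density is obtained by normalizing the squared modulus of the Fourier transform of a smooth bump function.

Let $f$ be the density of $S_N+T$. Up to a constant of modulus one, the Fourier transform of $f'$ is $t\varphi(t)^N\psi(t)$. Plancherel's theorem gives
$$\int f'(x)^2dx\le KN^{-3/2},\qquad \int x^2f'(x)^2dx\le K\int(1+Nt^2)^2e^{-(N-1)\sigma^2t^2/2}dt\le KN^{-1/2}.$$
By Cauchy–Schwarz,
$$\|f'\|_{L^1}^2\le\int\frac{dx}{N+x^2}\int(N+x^2)f'(x)^2dx\le\frac KN .$$
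Therefore $\mathbb E\Phi(Lx_1+T)-\mathbb E\Phi(Lx_0+T)\le KL/\sqrt N$. By (2.1), averaging over the orders $Lx_v+T$ yields $U_v\ge\mathbb EQ_v(Lx_v+T)-KL^{-2}$. Sum over $v$. ∎

**Proof of assertion (i).** Put $D=1-U_0-U_1$. Optimality and (2.2) give $U_v\le\mathbb E_vQ_v(Z)\le w_v$, and hence
$$0\le w_v-U_v\le D.\tag{A.1}$$
By Lemma A.1, $U_v\ge w_v/2$ for large $N$. Thus, $\mathbb P_v$-almost surely, $Z/L\in J_v$ and $Q_v(Z)=U_v/u(Z/L)$. Summing (2.2) over $v$ and using (2.1),
$$D=I+\sum_vU_v\,\mathbb E_v\Big[\frac1{u(Z/L)}-1\Big]\ge c\,(e_P^2+e_Z^2).$$
Lemma A.1 completes the proof. ∎

Write $d_H(\alpha,\beta)^2=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. Recall that $d_H$ is a metric, that $d_H^2$ is jointly convex, and that the total variation norm satisfies $\|\alpha-\beta\|_{TV}\le2d_H(\alpha,\beta)$. Let $\alpha_t$ be the law of $S_N+t$.

A **Bayes price** for $(\beta_0,\beta_1)$ is a $[0,1]$-valued version of $p\,d\beta_1/d(p_0\beta_0+p_1\beta_1)$. Call $h$ an **overlap shift** if, for some $n$, the measure $\mu^{*n}$ and its translate by $h$ are not mutually singular. Every element of the group generated by differences of atoms of $\mu$ is an overlap shift, because it is a difference of two atoms of some $\mu^{*n}$.

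**Lemma A.2.**

*(a) If $|F|\le1$, then*
$$\Big|\int F\,d\alpha-\int F\,d\beta\Big|\le d_H(\alpha,\beta)\big(2\|F\|_{L^2(\alpha)}+d_H(\alpha,\beta)\big).$$

*(b) Bayes prices $P$ for $(\beta_0,\beta_1)$ and $\hat P$ for $(\hat\beta_0,\hat\beta_1)$ satisfy*
$$\|P-\hat P\|_{L^2(\beta_0+\beta_1)}\le K\sum_vd_H(\beta_v,\hat\beta_v).$$

*(c) For fixed overlap shifts $h,h'$, all $j\in\mathbb Z$, and $N\ge2$,*
$$d_H(\alpha_0,\alpha_{jh})\le\frac{K|j|}{\sqrt N},\qquad\|\alpha_{h+h'}-\alpha_h-\alpha_{h'}+\alpha_0\|_{TV}\le\frac KN .$$

**Proof.** (a) Factor $d\alpha-d\beta=(\sqrt{d\alpha}-\sqrt{d\beta})(\sqrt{d\alpha}+\sqrt{d\beta})$ and apply Cauchy–Schwarz and the triangle inequality.

(b) Let $a,\hat a\in\mathbb R^2$ be the vectors of square roots of densities with respect to a common dominating measure. Where $a\ne0$, the price is almost everywhere a fixed Lipschitz function of $a/|a|$. Hence $|a|\,|P-\hat P|\le K|a-\hat a|$ where both vectors are nonzero. This inequality is trivial where either vanishes. Square and integrate.

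(c) For some $n$, the measure $\rho=\mu^{*n}\wedge(\mu^{*n}*\delta_{-h})$ has mass $q>0$, and $\mu^{*n}\ge\rho*(\delta_0+\delta_h)/2$. Hence $\alpha_0$ is a mixture of translates of the law of $h\cdot\mathrm{Bin}(M,1/2)$, where $M\sim\mathrm{Bin}(\lfloor N/n\rfloor,q)$. If $b_m$ is the mass function of $\mathrm{Bin}(m,1/2)$, then
$$\sum_k\frac{(b_m(k)-b_m(k-1))^2}{b_m(k)+b_m(k-1)}=\sum_k2b_{m+1}(k)\frac{(m+1-2k)^2}{(m+1)^2}=\frac2{m+1}.$$
Convexity gives $d_H(\alpha_0,\alpha_h)^2\le\mathbb E[2/(M+1)]\le2n/(qN)$. The triangle inequality proves the first bound. For the second, split $S_N$ into two independent halves, apply one difference to each, and multiply the total variation bounds. ∎

Write $\|F\|=(\mathbb EF(S_N)^2)^{1/2}$. For $|F|\le1$, a fixed overlap shift $h$, and all $t\in\mathbb R$, the lemma gives
$$|\mathbb EF(S_N+jh)-\mathbb EF(S_N)|\le\frac{K|j|}{\sqrt N}\Big(\|F\|+\frac{|j|}{\sqrt N}\Big),\tag{A.2}$$
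$$|\mathbb EF(S_N+t+h)-2\mathbb EF(S_N+t)+\mathbb EF(S_N+t-h)|\le\frac KN.\tag{A.3}$$

**Proof of assertion (ii).** By assertion (i) and (2.3), the gap $z_1-z_0>0$ of a pure equilibrium is an overlap shift when $N$ is large. If $\mu$ has no positive overlap shift, there is thus nothing to prove. Otherwise fix one, $h$, independently of $N$. Note that $\|P(z_v+\cdot)-p\|\le Ke_P$ and $z_v/L\to x_v$.

*Step 1.* Type 1 can submit an order $z_0+jh$ within $h$ of $Lx_1$, with $|j|\le KL$. Optimality and (2.1) give $\Phi(z_1)\le\Phi(z_0+jh)+KL^{-2}$. By (2.2) and (A.2),
$$I=\Phi(z_1)-\Phi(z_0)\le KL^{-2}+\frac{KL}{\sqrt N}\Big(e_P+\frac L{\sqrt N}\Big).$$
It follows that $e_P\le K(L^{-1}+L/\sqrt N)$.

*Step 2.* Suppose $|z_v-Lx_v|>2h$, and let $z$ be $z_v$ moved by $h$ toward $Lx_v$. The curvature of $\ell$, optimality, and (A.2) give
$$\frac cL\Big|\frac{z_v}L-x_v\Big|\le\ell(z_v/L)-\ell(z/L)\le\log\frac{Q_v(z_v)}{Q_v(z)}\le\frac K{\sqrt N}\Big(e_P+\frac1{\sqrt N}\Big).$$
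In all cases, therefore, $|z_v/L-x_v|\le K(L^{-1}+L^2/N)$. ∎

## Appendix B. Proof of Theorem 3.2

**Proof of assertion (i).** Theorem 4.1(i) of MXZ gives a pure equilibrium for every $N$ when the noise is Gaussian, penalties are civil, and $\lambda$ is convex and continuously differentiable on each $\mathbb R_v$ with $x\lambda'(x)>0$.

In any pure equilibrium, $P$ agrees Lebesgue-almost everywhere with the logistic function given by Bayes' rule. Hence
$$\Phi'(z_1)=\frac{z_1-z_0}{N\sigma^2}\,\mathbb E_1[P(Y)(1-P(Y))].$$
The first-order condition and Theorem 3.1 yield
$$-\ell'(z_1/L)=\frac{L\Phi'(z_1)}{1-\Phi(z_1)}\sim\frac{p\zeta L^2}{N\sigma^2}.$$
Thus $x_1-z_1/L\sim p\zeta N^{2\gamma-1}/(\kappa_1\sigma^2)$. ∎

The other two constructions use the following off-path price. Its slight upward slope hurts both types.

**Lemma B.1.** *Suppose $\sigma\le\bar\sigma$. There is $c_0>0$, depending only on $p,\lambda,\chi,\bar\sigma$, such that the following holds for large $N$. Let $|\bar U_v-w_v|\le c_0$, let $1-c_0\le G_v\le1$, and suppose that*
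$$\bar U_0/G_0+\bar U_1/G_1\ge1-c_0L/\sqrt N.$$
*With $a=\bar U_0/G_0$ and $\varepsilon=\min\{p,1-p\}/4$, the function*
$$P^\circ(y)=a+\varepsilon\big(\tanh(y/\sqrt N)-\mathbb E\tanh(S_N/\sqrt N)\big)$$
*takes values in $[0,1]$. Its margins satisfy $u(z/L)Q^\circ_v(z)\le\bar U_v$ for every $z\in\mathbb R_v$ with $u(z/L)\le G_v$.*

**Proof.** For small $c_0$ we have $|a-p|\le2\varepsilon$, so $P^\circ\in[0,1]$. The expected price $\Phi^\circ$ is increasing with $\Phi^\circ(0)=a$. This settles $v=0$.

By Chebyshev's inequality, $(\Phi^\circ)'\ge\frac34\varepsilon N^{-1/2}\cosh^{-2}(2\bar\sigma+1)$ on $[0,\sqrt N]$. So for small $c_0$ and $z\ge Lx_1/2$,
$$Q_1^\circ(z)\le1-a-c_0L/\sqrt N\le\bar U_1/G_1.$$
For $0<z<Lx_1/2$, the payoff is at most $u(x_1/2)(1-a)$. Since $u(x_1/2)<1$, this is at most $\bar U_1$ for small $c_0$. ∎

**Proof of assertion (ii).**

*Step 1: The lower bound.* Put $\Delta=\operatorname{dist}(L\zeta,h\mathbb Z)$. The order flow determines $Z$ modulo $h$, so the event
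$$A=\{\operatorname{dist}(Z-Lx_1,h\mathbb Z)<\Delta/2\}$$
is determined by $Y$. By (2.3) and Theorem 3.1, $\mathbb P_1(A^c)+\mathbb P_0(A)\ge1/2$ for large $N$. On $A^c$ we have $|Z-Lx_1|\ge\Delta/2$, and on $A$ we have $|Z-Lx_0|\ge\Delta/2$. Hence
$$e_Z^2\ge\min\{p,1-p\}\frac{\Delta^2}{8L^2}.$$
For $b\ne0$ and $0<\gamma<1$, the sequence $bN^\gamma$ is equidistributed modulo one (Fejér's theorem; Kuipers and Niederreiter (1974), Chap. 1). So $\Delta\ge h/4$ on a set of density $1/2$.

*Step 2: Prices on the equilibrium lattice.* We turn to existence. Choose units so that $h=1$; Assumption 2.1 is preserved. The differences of atoms generate $\mathbb Z$, so $1$ is an overlap shift. Let $m$ be the mass function of $S_N$ on $\Lambda=Na_0+\mathbb Z$. For integers $0\le k\le2\zeta L$, put
$$\Pi_k(y)=\frac{p\,m(y-k)}{p\,m(y-k)+(1-p)m(y)},\qquad y\in\Lambda,$$
reading $0/0$ as $p$. For orders with $z_1=z_0+k$, set $P(z_0+y)=\Pi_k(y)$. This satisfies Definition 2.1(ii).

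Let $F_{0,k}=\Pi_k$ and $F_{1,k}=1-\Pi_k(\cdot+k)$. For $j\in\mathbb Z$,
$$Q_v(z_v+j)=f_{v,k}(j):=\mathbb EF_{v,k}(S_N+j),$$
which does not depend on $z_0$. We have $F_{v,0}=w_v$, and Lemma A.2(b),(c) gives $\|F_{v,k+1}-F_{v,k}\|\le K/\sqrt N$. Summing over $k$ shows that $I\le KL^2/N$ and that $f_{v,k}(0)\to w_v$ uniformly in $k$.

Define
$$s_v(k)=\frac{f_{v,k}(1)-f_{v,k}(0)}{f_{v,k}(0)}.$$
By (A.2), the numerator is $O(N^{-1/2})$ and changes by $O(1/N)$ when $k$ increases by one. The denominator changes by $O(N^{-1/2})$. Thus $|s_v(k+1)-s_v(k)|\le K/N$, and $s_v(0)=0$.

Since $Ls_v(k)=O(L^2/N)\to0$, the equation $\ell'(b/L)=Ls_v(k)$ has a unique solution $b=b_v(k)$ in $LJ_v$. It satisfies
$$|b_v(k)-Lx_v|\le KL^3/N,\qquad|b_v(k+1)-b_v(k)|\le KL^2/N.\tag{B.1}$$

*Step 3: Integer deviations.* Fix $\eta>0$ and suppose
$$|z_v-b_v(k)|\le\tfrac12-\eta.\tag{B.2}$$
We claim that, for large $N$, no order in $(z_v+\mathbb Z)\cap\mathbb R_v$ pays more than $\bar U_v:=u(z_v/L)f_{v,k}(0)$.

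Since $\bar U_v\to w_v$, it suffices to consider orders with $u\ge w_v/2$. After scaling, these lie in a fixed compact interval on which $\ell''\ge c$. The function $\psi(z)=\ell(z/L)-s_v(k)z$ has its minimum at $b_v(k)$, and $\psi''=(\kappa_v+o(1))L^{-2}$ within distance $2$ of that point. By (B.2),
$$\psi(z_v\pm1)-\psi(z_v)\ge\frac{\kappa_v\eta}{2L^2}.$$
Successive unit increments away from $z_v$ grow by at least $cL^{-2}$. Hence $\psi(z_v+j)-\psi(z_v)\ge cj^2/L^2$ in the relevant range.

On the other hand, (A.3) gives
$$\frac{f_{v,k}(j)}{f_{v,k}(0)}\le1+s_v(k)j+\frac{Kj^2}N\le\exp\Big(s_v(k)j+\frac{Kj^2}N\Big).$$
So $z_v+j$ pays at most $\bar U_v\exp(-cj^2/L^2+Kj^2/N)\le\bar U_v$.

*Step 4: Choice of orders.* For $t\in\mathbb R$, put
$$G_v(t)=\max\{u(z/L):z\in(t+\mathbb Z)\cap\mathbb R_v\}.$$
This function is continuous and $1$-periodic, and it tends to $1$ uniformly. We find orders that satisfy (B.2) and
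$$\bar U_0/G_0(t)+\bar U_1/G_1(t)\ge1-KL^2/N\quad\text{for all }t.\tag{B.3}$$
Recall from (2.2) that $\bar U_v=u(z_v/L)w_v(1-I)$.

*Case 1: $\gamma\ge1/4$.* By (B.1), $R(k)=k-b_1(k)+b_0(k)$ passes from negative to positive values in steps $1+o(1)$. Choose $k$ with $|R(k)|\le2/3$, and set
$$z_0=b_0(k)-R(k)/2,\qquad z_1=b_1(k)+R(k)/2.$$
Then $z_1-z_0=k$, and (B.2) holds with $\eta=1/6$. Also,
$$u(z_v/L)\ge1-K(L^{-1}+L^2/N)^2\ge1-KL^2/N.$$
Since $G_v\le1$, (B.3) follows.

*Case 2: $\gamma<1/4$.* Let $(z_0,z_1)\in\mathbb R_0\times\mathbb R_1$ minimize $\sum_vw_v\ell(z_v/L)$ subject to $z_1-z_0\in\mathbb Z$. A minimizer exists because the sublevel sets are compact. The minimum is $O(L^{-2})$, so $r_v=z_v-Lx_v$ is bounded.

Put $A_v=w_v\kappa_v$. Comparing with the best pair whose gap is the integer nearest $L\zeta$, we obtain
$$A_0r_0^2+A_1r_1^2\le\frac{A_0A_1}{4(A_0+A_1)}+o(1).$$
Thus $\limsup|r_v|<1/2$. As $L^3/N\to0$, (B.1) gives (B.2). Finally, the weighted arithmetic–geometric mean inequality and minimality give
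$$\sum_v\frac{\bar U_v}{G_v(t)}\ge(1-I)\prod_v\Big(\frac{u(z_v/L)}{G_v(t)}\Big)^{w_v}\ge1-I,$$
which proves (B.3).

*Step 5: Other deviations.* For $t\notin z_0+\mathbb Z$, define $P$ on $t+\Lambda$ by Lemma B.1 with $G_v=G_v(t)$. The lemma applies by (B.3), since $L^2/N=o(L/\sqrt N)$. The resulting $P$ is Borel. An order in $t+\mathbb Z$ produces a flow in $t+\Lambda$, so it pays type $v$ at most $\bar U_v$. Together with Step 3, this gives a pure equilibrium. ∎

**Proof of assertion (iii).** Put $\delta=N^{-(1-2\gamma)/4}$ and $\theta=4\gamma/(1-2\gamma)$, so that
$$L=\delta^{-\theta},\qquad N=\delta^{-2\theta-4},\qquad L/\sqrt N=\delta^2.$$
Two constants $A,B\ge1$ will be fixed in Step 5. In this proof $c,K$ depend only on $p,\lambda,\chi,\gamma$, while the threshold for $N$ may also depend on $A,B$.

*Step 1: The crowd.* Define
$$t_i=\tfrac\zeta2(i/B)^\theta,\qquad m_i=A(i/B)^{-2\theta-2}.$$
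Choose $i_0$ so large that $t_{i_0}\ge1$ and $2\sum_{i\ge i_0}m_i(t_i+1)^2\le1$.

There is a Cantor set of real numbers that are algebraically independent over $\mathbb Q$ (von Neumann (1928); Mycielski (1964)). Take countably many disjoint small Cantor subsets of it and translate them by rational numbers. This gives disjoint Cantor sets
$$\Gamma_0\subset[-1,1],\qquad\Gamma_{\pm i}\subset\pm t_i+[-e^{-i},e^{-i}]\quad(i\ge i_0),$$
whose union $\Gamma$ is linearly independent over $\mathbb Q$.

Let $\rho$ be an atomless law with mass $m_i$ on each of $\Gamma_{\pm i}$ and the remaining mass on $\Gamma_0$. Take $\eta_1,\eta_2,\dots$ i.i.d. with law $\rho$, and set $\xi_j=\eta_j-\mathbb E\eta_1$. Then $0<\sigma^2\le2$. In particular, the constant $c_0$ in Lemma B.1 does not depend on $A,B$.

*Step 2: Two blocks.* Let $i=\lfloor B/\delta\rfloor$ and $s=t_{i+1}-t_i$. Then $2t_i\le\zeta L<2t_{i+1}$ and $s/L\sim\theta\zeta\delta/(2B)$. Choose $j_0,j_1\in\{i,i+1\}$ such that $\Delta=t_{j_0}+t_{j_1}-\zeta L$ satisfies $|\Delta|\le s/2$. Put $C_0=\Gamma_{-j_0}$ and $C_1=\Gamma_{j_1}$.

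Choose an offset $z_*$ such that $z_*-t_{j_0}-Lx_0$ equals $-s/4$ if $\Delta\ge0$ and $s/4$ otherwise. Then $|z_*+t_{j_1}-Lx_1|\le s/4$. The neighboring block centers are at distance $(1+o(1))s$. Blocks of index at least $i/2$ in absolute value have diameter $o(s)$, and the remaining blocks are at distance of order $L$. Consequently,
$$|z_*+x-Lx_v|\ \begin{cases}\le(\frac14+o(1))s,&x\in C_v,\\[2pt]\ge(\frac34-o(1))s,&x\in\Gamma\setminus C_v,\end{cases}\tag{B.4}$$
with asymptotic equality in the first line when $v=0$.

Write $u_v(x)=u((z_*+x)/L)\mathbf 1_{\mathbb R_v}(z_*+x)$. Expanding $\ell$ at $x_v$ and using its monotonicity on each side of $x_v$,
$$\min_{C_v}u_v\ge1-\frac{K\delta^2}{B^2},\qquad\sup_{\Gamma\setminus C_v}u_v\le\Big(1-\frac{c\delta^2}{B^2}\Big)\min_{C_v}u_v.\tag{B.5}$$
Let $\rho_v=\rho(\cdot\mid C_v)$ and $n_v=N\rho(C_v)$. Then $n_v\sim n:=A\delta^{-2}$.

*Step 3: Decoding and pricing.* Let
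$$\Sigma=\Big\{z_*-N\mathbb E\eta_1+\sum_{y\in X}y:\ X\subset\Gamma,\ |X|=N+1\Big\}.$$
By linear independence, each point of $\Sigma$ determines $X$. The increasing $(N+1)$-tuples from $\Gamma$ form a $\sigma$-compact set, on which summation is continuous and injective. So $\Sigma$ and the decoding map are Borel.

If $x\in\Gamma$, then $S_N+z_*+x\in\Sigma$ almost surely, because $\rho$ is atomless. If $x\notin\Gamma$, this event has probability zero. Indeed, it requires $x$ to lie in the rational span of $\Gamma$. Almost surely, the $\eta_j$ are distinct and avoid the finitely many elements in the expansion of $x$. Comparing coefficients in $x+\sum_j\eta_j=\sum_{y\in X}y$ then puts every $\eta_j$ in $X$, and forces $x$ to be the remaining element.

Let $\mathcal K$ be the set of pairs $f=(f_0,f_1)$ such that $f_v$ is $N$-Lipschitz on $C_v$ and $\int f_v\,d\rho_v=1$. It is nonempty, convex, and compact in the uniform norm. Since $N\operatorname{diam}C_v\to0$, these functions take values in $[1/2,3/2]$. Extend $f_v$ by zero outside $C_v$.

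Given $f\in\mathcal K$, let type $v$ submit $z_*+x$, with $x$ drawn from $f_v\,d\rho_v$. Relative to an unordered sample of size $N+1$ from $\rho$, the decoded set has likelihood $\sum_{y\in X}f_v(y)/((N+1)\rho(C_v))$ under type $v$. A rational price on $\Sigma$ is therefore
$$P=\frac{W_1(X)}{W_0(X)+W_1(X)},\qquad W_v(X)=\frac{p_v}{n_v}\sum_{y\in X}f_v(y),$$
where $0/0$ is read as $p$.

Put $T_v=W_v(\{\eta_1,\dots,\eta_N\})$, so that $\mathbb ET_v=p_v$ and $\operatorname{Var}T_v\le K/n$. For $x\in\Gamma\setminus C_{1-v}$, we have $Q_v(z_*+x)=M_v(f_v(x))$, where
$$M_v(t)=\mathbb E\Big[\frac{T_{1-v}}{T_0+T_1+p_vt/n_v}\Big],\qquad t\ge0,$$
and $0/0$ is read as $w_v$. Note that $M_0(0)+M_1(0)=1$, and that $M_v\to w_v$ uniformly on $[0,2]$ and in $f$.

The event that $|T_v-p_v|\le p_v/2$ for both $v$ has probability at least $1-K/n$. Restricting to this event for the lower bounds, and bounding the integrand by one off it for the upper bound, we get
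$$-M_v'(t)\ge\frac cn,\qquad\frac{ct}n\le M_v(0)-M_v(t)\le\frac Kn,\qquad0<t\le2.\tag{B.6}$$

*Step 4: Indifference.* Fix $y_v\in C_v$. Given $f\in\mathcal K$ and $\tau\in[1/2,3/2]$, define $f_v^\tau:C_v\to[1/4,2]$ by
$$u_v(x)M_v(f_v^\tau(x))=u_v(y_v)M_v(\tau).$$
This is possible for large $N$. Indeed, $1/u_v$ is $(K/L)$-Lipschitz on $C_v$, so the required value of $M_v$ is within $K\operatorname{diam}(C_v)/L=o(1/n)$ of $M_v(\tau)$, and (B.6) applies.

The function $f_v^\tau$ has Lipschitz constant at most $Kn/L\le N$. It equals $\tau$ at $y_v$, so it is uniformly within $o(1)$ of $\tau$. It is also continuous and strictly increasing in $\tau$. Hence exactly one $\tau$ gives $\int f_v^\tau\,d\rho_v=1$.

This defines a map from $\mathcal K$ to itself. The image of $f$ is the unique $\tilde f\in\mathcal K$ for which each $u_v\,M_v(\tilde f_v)$ is constant on $C_v$. Since $M_v$ depends continuously on $f$, uniformly on $[1/4,2]$, the map has a closed graph and is therefore continuous. Schauder's theorem gives a fixed point $f$. At this fixed point, all orders in $z_*+C_v$ pay type $v$ the same amount $\bar U_v$, and $\bar U_v\to w_v$.

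*Step 5: Verification.* By (2.2) and (B.6),
$$I=\sum_v\int\big(M_v(0)-M_v(f_v)\big)f_v\,d\rho_v\in\Big[\frac{c\delta^2}A,\frac{K\delta^2}A\Big].\tag{B.7}$$
Together with (B.5), this gives
$$\bar U_0+\bar U_1\ge1-K(B^{-2}+A^{-1})\delta^2.\tag{B.8}$$

Suppose $x\in\Gamma\setminus C_v$ and $z_*+x\in\mathbb R_v$. Then $x\notin C_{1-v}$, since $z_*+C_{1-v}\subset\mathbb R_{1-v}$. By (B.5) and (B.6), this order pays at most
$$u_v(x)M_v(0)\le\Big(1-\frac{c\delta^2}{B^2}\Big)\Big(1+\frac{K\delta^2}A\Big)\bar U_v.\tag{B.9}$$

Fix $B$ large, and then $A$ large, so that the right side of (B.8) is at least $1-c_0\delta^2$ and that of (B.9) is at most $\bar U_v$. Outside $\Sigma$, use the price of Lemma B.1 with $G_0=G_1=1$. By Step 3, an order outside $z_*+\Gamma$ almost surely meets this price, so it also pays at most $\bar U_v$.

We have constructed an equilibrium. Now (B.7) gives $e_P\ge c\delta/\sqrt A$, and the case $v=0$ of (B.4) gives $e_Z\ge c\delta/B$. ∎

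## Appendix C. Proof of Theorem 4.1

A lattice crowd law satisfies (4.1) and has pure equilibria for all large $N$ by Theorem 3.2(ii). So let $\mu$ be finitely supported and nonlattice.

The differences of its atoms generate a dense subgroup $G\subset\mathbb R$, which is free abelian of some rank $d\ge2$. Choose $\omega\in\mathbb R^d$ such that $k\mapsto\langle\omega,k\rangle$ is an isomorphism from $\mathbb Z^d$ onto $G$. Fix an atom $a_0$ and write $\xi_i=a_0+\langle\omega,X_i\rangle$. The differences of the values of $X_1$ generate $\mathbb Z^d$. Put $X^{(N)}=X_1+\dots+X_N$ and
$$\Psi(\tau)=\mathbb E\big[\xi_1e^{\langle\tau,X_1\rangle}\big],\qquad\mathcal Z=\{\tau\in\mathbb R^d:\Psi(\tau)=0\}.$$

We use the lattice local limit theorem (Bhattacharya and Ranga Rao (1976), Sect. 22). For any finitely supported step law whose support differences generate $\mathbb Z^d$, it states that
$$\sup_{x\in\mathbb Z^d}\Big|N^{d/2}\,\mathbb P\{X^{(N)}=x\}-\phi\Big(\frac{x-N\mathbb EX_1}{\sqrt N}\Big)\Big|\to0,\tag{C.1}$$
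where $\phi$ is the centered normal density with the covariance of $X_1$.

Suppose pure equilibria exist along an infinite set of $N$. All limits below are taken along this set.

*Step 1: The gap.* By Theorem 3.1 and (2.3), $\|\alpha_{z_1}-\alpha_{z_0}\|_{TV}\to0$. Hence eventually $z_1-z_0=\langle\omega,k_N\rangle$ for some $k_N\in\mathbb Z^d$, and the total variation distance between $X^{(N)}$ and $X^{(N)}+k_N$ tends to zero.

It follows that $k_N=o(\sqrt N)$. Otherwise, take a subsequence with $|k_N|\ge c\sqrt N$ and $k_N/|k_N|\to e$. By the central limit theorem, the half-spaces $\{x:\langle e,x-N\mathbb EX_1\rangle\ge0\}$ would keep the two laws a positive distance apart. Also $|k_N|\to\infty$, because $z_1-z_0\sim\zeta L$.

*Step 2: A bounded deviation.* We claim that
$$\langle\tau,k_N\rangle\to0\quad\text{for every }\tau\in\mathcal Z.\tag{C.2}$$
Tilt the law of $X_1$ by $e^{\langle\tau,\cdot\rangle}$, and denote the tilted expectation by $\mathbb E^\tau$. Let $m$ and $m^\tau$ be the original and tilted mass functions of $X^{(N)}$.

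Since $\mathbb E^\tau\xi_1=0=\mathbb E\xi_1$, the vector $\mathbb E^\tau X_1-\mathbb EX_1$ is orthogonal to $\omega$. Let $j_N\in\mathbb Z^d$ be nearest to $N(\mathbb E^\tau X_1-\mathbb EX_1)$. Then $t_N=\langle\omega,j_N\rangle$ is bounded, so $u((z_v+t_N)/L)\to1$.

The order $z_v+t_N$ produces the flow $y=z_0+Na_0+\langle\omega,x\rangle$, where $x=X^{(N)}+j_N+vk_N$. The vectors $(x-N\mathbb E^\tau X_1)/\sqrt N$ are tight, and $k_N=o(\sqrt N)$. Apply (C.1) to the tilted law. With probability tending to one, $m^\tau(x)>0$, and $m^\tau(x-k_N)/m^\tau(x)\to1$ in probability.

When $m^\tau(x)>0$, the flow $y$ has positive probability in equilibrium. Bayes' rule then forces
$$\frac{P(y)}{1-P(y)}=\frac p{1-p}\,\frac{m(x-k_N)}{m(x)}=\frac p{1-p}\,e^{\langle\tau,k_N\rangle}\,\frac{m^\tau(x-k_N)}{m^\tau(x)}.$$
If $\langle\tau,k_N\rangle$ has a subsequential limit in $(0,\infty]$, this deviation eventually pays type 0 more than $w_0$. If it has one in $[-\infty,0)$, the deviation eventually pays type 1 more than $w_1$. Both contradict (A.1), which proves (C.2).

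*Step 3: Proof of assertion (ii).* Since $|k_N|\to\infty$, (C.2) shows that $\mathcal Z$ lies in a linear hyperplane $H$. We have $\Psi(0)=0$ and $\langle\omega,\nabla\Psi(0)\rangle=\sigma^2>0$. By the implicit function theorem, $\mathcal Z$ is a smooth hypersurface near zero, so it contains a relatively open subset of $H$. As $\Psi$ is analytic, $\mathcal Z=H$.

Let $\Pi$ be the orthogonal projection onto $H$. Linear independence of exponentials on $H$ gives
$$\mathbb E[\xi_1\mid\Pi X_1]=0.$$
Since $\xi_1$ is not identically zero, $\Pi$ is not injective on the support of $X_1$. Thus $\mathbb Z^d\cap H^\perp=\mathbb Zk_*$ for some $k_*\ne0$. Choose its sign so that $h=\langle\omega,k_*\rangle>0$. Two values of $X_1$ have the same projection exactly when the corresponding atoms agree modulo $h$. This proves (4.1).

Moreover, (C.2) gives $\Pi k_N\to0$, and $\Pi\mathbb Z^d\subset|k_*|^{-2}\mathbb Z^d$ is discrete. So eventually
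$$z_1-z_0=r_Nh,\qquad r_N\in\mathbb Z,\qquad r_N\to\infty.\tag{C.3}$$

*Step 4: Proof of assertion (i).* Suppose that pure equilibria exist for all large $N$. We show that $r_{N+1}=r_N$ eventually, contradicting (C.3). Fix $b\in G\cap(0,h/8)$. Use hats for the equilibrium and the scale at $N+1$, and put $R=1+|r_{N+1}-r_N|$.

Define
$$F_v(y)=|v-P(z_v+y)|,\qquad\hat F_v(y)=|v-\hat P(\hat z_v+a_0+y)|.$$
The law of $S_{N+1}-a_0$ is a mixture of the laws $\alpha_t$ over a fixed finite subset of $G$. Its Hellinger distance from $\alpha_0$ is therefore at most $K/\sqrt N$. By (C.3) and Lemma A.2(b),(c),
$$\|F_v-\hat F_v\|\le\frac{KR}{\sqrt N},\qquad|Q_v(z_v)-\hat Q_v(\hat z_v)|\le\frac{KR}{\sqrt N}.$$

The increments $Q_v(z_v+b)-Q_v(z_v)$ and $\hat Q_v(\hat z_v+b)-\hat Q_v(\hat z_v)$ are each $O(N^{-1/2})$, and they differ by at most $KR/N$. Indeed, replacing $F_v$ by $\hat F_v$ costs at most $KR/N$ by (A.2). Replacing $S_N$ by $S_{N+1}-a_0$ costs at most $K/N$ by the second bound in Lemma A.2(c). Since the margins are bounded away from zero, the numbers
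$$s_v=\log Q_v(z_v+b)-\log Q_v(z_v)$$
satisfy $|s_v-\hat s_v|\le KR/N$.

By (A.3), $\log Q_v(z_v)-\log Q_v(z_v-b)=s_v+O(1/N)$. Optimality against $z_v\pm b$ and convexity of $\ell$ now give
$$\ell'\Big(\frac{z_v-b}L\Big)-\frac{KL}N\le\frac{Ls_v}b\le\ell'\Big(\frac{z_v+b}L\Big),$$
and the same holds with hats. All arguments of $\ell'$ tend to $x_v$, near which $\ell''\ge c$, and $\hat L-L=O(L/N)$. Comparing the two chains of inequalities in both directions yields
$$|z_v-\hat z_v|\le2b+KRL^2/N.$$
Summing over $v$, we obtain
$$h|r_{N+1}-r_N|\le\frac h2+o(1)\big(1+|r_{N+1}-r_N|\big).$$
The integers $r_N$ are therefore eventually constant, which is the required contradiction. ∎
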